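# A Short Proof that Peeling Computes the Sparse Walsh-Hadamard Transform from $O(K\log N)$ Noisy Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Bradley, Pawar and Ramchandran showed that randomized hashing followed by peeling computes a $K$-sparse $N$-point Walsh-Hadamard Transform (WHT) from $O(K\log N)$ noisy samples in $O(N\log^2 N)$ operations, for $K=O(N^\alpha)$ and $\alpha\in(0,1)$. We give a short, self-contained proof. One count of paths in the collision graph controls both the progress of peeling and the reliability of the single-ton test. The argument treats all $\alpha$ at once and uses neither density evolution nor graph expansion. The failure probability can be made smaller than any fixed inverse power of $K$.**

## I. Introduction

A signal with a sparse WHT can be recovered from a small fraction of its samples. Subsampling hashes the coefficients into bins. A decoder finds a bin that holds a single coefficient, subtracts that coefficient from its other bins, and repeats. Li, Bradley, Pawar and Ramchandran [1] showed that random shifts make this *peeling* procedure robust to Gaussian noise, with $O(K\log N)$ samples.

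Their proof has two parts. The first is that peeling finishes when all bins are identified correctly, which is imported from the noiseless analysis in [2]. The second is that bins are identified correctly, which is argued through seven types of error event.

How much of this analysis does the theorem need? *Both parts follow from a geometric series.* Since the theorem allows any constant factor in the number of bins, we work at low load, where long chains of collisions are rare. A short chain determines few other indices, and a random sparse support contains only boundedly many of them. This rules out both a stalled decoder and a crowded bin that imitates a single-ton.

Section II gives the model, and Section III discusses earlier work and states the theorem. Section IV specifies the algorithm and the three statements behind the proof. Section V concludes, and the proofs are in the appendices.

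*Notations:* Let $N=2^n$. Indices lie in $\mathbb F_2^n$, and $\chi_k(m)=(-1)^{\langle k,m\rangle}$. We write $[P]=\{0,\dots,P-1\}$, and logarithms are natural. On $\mathbb R^P$ we use the **normalized** norm $\|\bar u\|^2=\frac1P\sum_p u_p^2$.

## II. Signal Model and Problem Formulation

The signal $\bar x$, its WHT $\bar X$ and the noisy samples are related by

$$x_m=\frac1{\sqrt N}\sum_{k}X_k\chi_k(m),\qquad y_m=x_m+w_m,$$

where the $w_m\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $\bar X$. Reading a position twice gives the same value. The goal is to recover $\bar X$ exactly, given $K$, $\rho$ and $\sigma$, under the following assumptions:

- The support $\mathcal K$ of $\bar X$ is a uniformly random $K$-subset of $\mathbb F_2^n$.
- Each non-zero coefficient is $\pm\rho$. The signs may depend arbitrarily on $\mathcal K$.
- $K\rho^2/(N\sigma^2)\ge s$ for a constant $s>0$.

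The last assumption is weaker than that of [1], where $\rho^2/(N\sigma^2)$ is fixed. It is the normalization used in [3].

## III. Related Work and Our Results

### A. Related Work

The peeling architecture comes from the FFAST algorithm of Pawar and Ramchandran [4]. Scheibler, Haghighatshoar and Vetterli [2] adapted it to the noiseless WHT. Their analysis combines Wormald's differential equation method with an expander argument, and treats $\alpha\le1/3$ and $\alpha>1/3$ separately. To this, [1] adds a coherence bound, an imported Gaussian tail bound and a central limit argument for crowded bins. The later SPRIGHT framework [3] keeps the sparse-graph analysis and the split into regimes. It reaches sublinear running time with a different bin test, which we do not address.

If the algorithm may be replaced, the sample and operation counts alone are easy to attain. One can threshold empirical Fourier coefficients, as Kunis and Rauhut [5, Theorem 2.3] did without noise; see [6] for noisy Walsh polynomials. Appendix E records this argument. It does not prove the theorem of [1], which asserts that hashing and peeling succeed.

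Our tools have precedents. Reed–Solomon codes give designs with small pairwise intersections [7]. Counting connected witnesses at low load is classical in hashing [8]. The use of depth-first search to produce a path follows Krivelevich and Sudakov [9]. Averaging over a coset to isolate Fourier coefficients is standard; see [10, Section 1.2] for a recent use. What we add is Lemma 1 and the reduction of both parts of the analysis to it.

### B. Our Results

**Theorem 1.** *Fix $\alpha\in(0,1)$, $s>0$, $\epsilon\in(0,1)$ and an integer $a\ge1$. For all sufficiently large $N$ and all $1\le K\le N^\alpha$, the randomized hashing front-end and peeling-based decoder of [1], with the parameters of Section IV, satisfy the following.*

1) **Sample complexity:** *They read $O(K\log N)$ noisy samples.*
2) **Computational complexity:** *They perform $O(N\log^2N)$ operations.*
3) **Probability of success:** *They return exactly $\bar X$ with probability at least $1-\epsilon K^{-a}$.*

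*The implied constants and the threshold on $N$ depend only on $\alpha,s,\epsilon,a$.*

*Proof.* See Appendix A. □

This gives Theorem 1 of [1]. The regime $K=O(N^\alpha)$ is covered by increasing $\alpha$ slightly. The failure probability is below any prescribed constant and vanishes whenever $K\to\infty$. In the model $K=N^\alpha$ of [1], it is below any prescribed inverse power of $N$, whereas the rate stated in the proof in [1] is $O(N^{-3/8})$.

## IV. Sparse Graph Decoding at Low Load

The algorithm of [1] takes as parameters the numbers of stages $C$, bins per stage $B$, shifts $P$ and iterations $I$, two test parameters $\gamma,L$, and the subsampling matrices. Define the constants

$$D=a+2,\qquad M=\Big\lceil\frac{D}{1-\alpha}\Big\rceil,\qquad C=DM,\qquad A=\frac{6(2C)^C}{\epsilon}+\frac{2^{M+8}M}{s}.$$

Choose

$$B=2^b\in[AK,2AK),\qquad I=(a+1)b,\qquad P=\lceil 2^{2M+3}(D+1)\log N\rceil,$$

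together with $\gamma=4M-1$ and any $L\ge1$. For large $N$ we have $b<n$.

### A. Randomized Hashing

*1) The hash functions:* Truncate or zero-pad $k$ to $Db$ bits. Read the result as the $D$ coefficients, constant term first, of a polynomial $q_k$ over the field $\mathbb F_B\cong\mathbb F_2^b$. Fix distinct $\lambda_c\in\mathbb F_B$ for $c\in[C]$, and set

$$h_c(k)=q_k(\lambda_c).$$

This map is $\mathbb F_2$-linear and onto, so $h_c(k)=\Psi_c^Tk$ for a matrix $\Psi_c\in\mathbb F_2^{n\times b}$ of rank $b$. *Bin* $(c,j)$ consists of the $N/B$ indices with $h_c(k)=j$. Any $D$ hash values determine $q_k$. Hence at most

$$Q=\max\{1,N/B^D\}\tag{1}$$

indices have prescribed hash values in $D$ prescribed stages.

*2) The observations:* Draw independent uniform shifts $d_{c,p}\in\mathbb F_2^n$ for $c\in[C]$ and $p\in[P]$. For each shift, a $B$-point WHT gives

$$U_{c,p}[j]=\frac{\sqrt N}{B}\sum_{\ell\in\mathbb F_2^b}(-1)^{\langle j,\ell\rangle}\,y_{\Psi_c\ell+d_{c,p}}.\tag{2}$$

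The average of $(-1)^{\langle j+h_c(k),\ell\rangle}$ over $\ell$ is $1$ if $h_c(k)=j$ and $0$ otherwise. Stacking (2) over $p$ therefore yields

$$\bar U_c[j]=\sum_{k:\,h_c(k)=j}X_k\,\bar g_{c,k}+\bar\xi_c[j],\qquad \bar g_{c,k}=\big(\chi_k(d_{c,p})\big)_{p\in[P]}.\tag{3}$$

The entries of $\bar\xi_c[j]$ are given by (2) with $w$ in place of $y$, and have variance $\nu^2=N\sigma^2/B\le\rho^2/(sA)$. Define $\tau\ge0$ by

$$\tau^2=(1+\gamma)\nu^2=4M\nu^2<2^{-M-6}\rho^2.\tag{4}$$

*3) The collision graph:* Two distinct indices *collide in stage $c$* if $h_c$ agrees on them. A *path* is a non-empty sequence of distinct indices in which consecutive ones collide in some stage. A path $R$ *pins* an index $k$ if

$$h_c(k)\in h_c(\operatorname{span}R)\quad\text{for at least $D$ stages $c$}.$$

In particular, $R$ pins every index in its linear span. It also pins every index that collides with members of $R$ in at least $D$ stages.

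**Lemma 1.** *With probability at least $1-\frac\epsilon2K^{-a}$, the support is* good, *meaning that:*

*(i) any two elements of $\mathcal K$ collide in fewer than $D$ stages;*

*(ii) every path in $\mathcal K$ has at most $I$ vertices;*

*(iii) every path $R$ in $\mathcal K$ pins fewer than $M$ elements of $\mathcal K\setminus R$.*

*Proof.* See Appendix B. □

### B. Peeling-based Decoder

*1) Bin identification:* Let $\bar U$ be the current vector of bin $(c,j)$. The test is as follows.

1. If $\|\bar U\|\le\tau$ or $\|\bar U\|^2\ge(1+\gamma)(L\rho^2+\nu^2)$, return nothing.
2. For each $k$ in the bin, compute $\widehat X_k=\bar g_{c,k}^T\bar U/P$ and the residual $\|\bar U-\widehat X_k\bar g_{c,k}\|$.
3. Take $k$ with the least residual. If that residual is at most $\tau$, return $(k,\rho\operatorname{sign}\widehat X_k)$. Otherwise return nothing.

This is Algorithm 2 of [1], with two conventions made explicit. The search ranges over the $N/B$ indices of the bin, as in [1, Section IV-B]. The value is rounded to $\pm\rho$, as in the binary decision of [1, (72)] and as exact recovery requires.

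*2) Iterative decoding:* Each of the $I$ iterations visits all $CB$ bins in a fixed order. When the test returns $(k,z)$, the decoder records this coefficient and subtracts $z\bar g_{c',k}$ from bin $(c',h_{c'}(k))$ for every $c'$. Coefficients that are never recorded are set to zero.

The *ideal decoder* makes the same visits. It recovers $k$ exactly when $k$ is the only unrecovered element of $\mathcal K$ in the visited bin. Its run depends only on $\mathcal K$.

**Proposition 1.** *(Peeling finishes) If $\mathcal K$ is good, the ideal decoder recovers all of $\mathcal K$ within $I$ iterations.*

*Proof.* See Appendix C. □

**Proposition 2.** *(The test is reliable) Fix $\bar X$ with good support, a bin $(c,j)$, and a set $T\subseteq\mathcal K$ contained in that bin. Apply the test to*

$$\bar U=\sum_{k\in T}X_k\bar g_{c,k}+\bar\xi_c[j].\tag{5}$$

*For large $N$, with probability at least $1-N^{-a-1}$ over the shifts and the noise, it returns $(k,X_k)$ if $T=\{k\}$ and returns nothing if $|T|\ne1$.*

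*Proof.* See Appendix D. □

## V. Conclusions

The guarantee of [1] follows from a count of paths, a depth-first search and an average over cosets. The only probabilistic inequalities needed are the union bound and those of Markov and Hoeffding.

The cost lies in the constant factors, which the theorem leaves free and which are large here. Our proof uses its own choice of subsampling matrices. It does not explain the good performance of the small designs simulated in [1], for which the finer methods of [2], [3] remain the appropriate tools.

## Appendix A: Proof of Theorem 1

### A. Sample Complexity

The front-end reads at most $CBP=O(K\log N)$ samples.

### B. Computational Complexity

The matrices $\Psi_c$ are fixed in advance. Computing the sample positions and the $CP$ short transforms costs $O(B\log^2N)$. Tabulating all $h_c(k)$ and $\bar g_{c,k}$ takes $NC(b+P)$ inner products of length $n$, which costs $O(N\log^2N)$.

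One visit to a bin, including any subtraction, costs $O(PN/B)$. The $ICB$ visits thus cost $O(IPN)=O(N\log^2N)$.

### C. Probability of Success

Fix $\bar X$ with good support. At each of its $ICB$ visits, the ideal decoder sees a set $T$ of unrecovered indices in the visited bin. These sets do not depend on the shifts or the noise. By Proposition 2, the test is correct on all the corresponding vectors (5), except with probability at most

$$ICB\cdot N^{-a-1}\le\tfrac\epsilon2N^{-a}\le\tfrac\epsilon2K^{-a}$$

for large $N$.

On this event the actual decoder follows the ideal one, by induction on the visits. Indeed, if they agree so far, every subtraction has been exact. The visited bin then holds exactly (5), so they agree on this visit too. By Proposition 1, the output is $\bar X$. Adding the failure probability of Lemma 1 completes the proof. □

## Appendix B: Proof of Lemma 1

Any $t$ distinct indices all lie in $\mathcal K$ with probability at most $(K/N)^t$. In $\mathbb F_2^n$ there are at most $N(CN/B)^{r-1}$ paths with $r$ vertices. Our choice of $A$ gives $2^CCK/B\le1/2$. We bound the expected number of violations of each property.

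(i) By (1), at most $N(Q-1)\le N^2/B^D$ pairs collide in $D$ or more stages. The expected number of them in $\mathcal K$ is at most $K^2/B^D\le B^{-a}$.

(ii) The expected number of paths in $\mathcal K$ with $I+1$ vertices is at most $K(CK/B)^I\le K2^{-I}\le B^{-a}$.

(iii) A path with $r$ vertices spans at most $2^r$ indices. Choosing $D$ stages and a hash value in each, we see from (1) that it pins at most $(C2^r)^DQ$ indices. Since $C=DM$, the expected number of choices of a path in $\mathcal K$ and $M$ further pinned elements of $\mathcal K$ is at most

$$\begin{aligned}
\sum_{r\ge1}N\Big(\frac{CN}B\Big)^{r-1}\big((C2^r)^DQ\big)^M\Big(\frac KN\Big)^{r+M}
&=(2C)^CK\Big(\frac{KQ}N\Big)^M\sum_{r\ge1}\Big(\frac{2^CCK}B\Big)^{r-1}\\
&\le2(2C)^CK\Big(\frac{KQ}N\Big)^M.
\end{aligned}$$

If $Q=1$, then $K(KQ/N)^M\le N^{\alpha-D}\le B^{-a}$. Otherwise $K(KQ/N)^M=K(K/B^D)^M\le K^2/B^D\le B^{-a}$.

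The three expectations sum to at most $3(2C)^CB^{-a}\le\frac\epsilon2K^{-a}$. □

## Appendix C: Proof of Proposition 1

Let $S_i$ be the set of indices left unrecovered after $i$ iterations, with $S_0=\mathcal K$. An index that survives an iteration was not alone in any of its bins when they were visited. Thus, for $i\ge1$,

$$\text{each $k\in S_i$ collides in every stage with some element of $S_{i-1}$.}\tag{6}$$

Suppose that $k_0\in S_I$. We maintain a path $R=(k_0,\dots,k_r)$ with $k_i\in S_{I-i}$, and a set $W$ disjoint from it. Initially $R=(k_0)$ and $W=\emptyset$. By (ii), we always have $r<I$. Repeat the following step until $R$ is empty or $|W|=M$:

> If $k_r$ collides with an element of $S_{I-r-1}\setminus(R\cup W)$, append that element to $R$. Otherwise move $k_r$ from $R$ to $W$.

Each index enters $R$ at most once, so the process stops, and it stops with $W\neq\emptyset$.

Take any $k\in W$. By (6), when $k$ was moved it collided in every stage with an element of $R\cup W$. This remains true at the end, since $R\cup W$ never shrinks. By (i), the other elements of $W$ account for at most $(M-1)D$ of the $MD$ stages. So $k$ collides with members of $R$ in at least $D$ stages.

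In particular $R$ is not empty, and hence $|W|=M$. The path $R$ pins all of $W$, contradicting (iii). Therefore $S_I=\emptyset$. □

## Appendix D: Proof of Proposition 2

We drop $c$ and $j$ from the notation and write $\bar U=\bar f+\bar\xi$, where $\bar f=\sum_{k\in T}X_k\bar g_k$.

### A. The Noise is Small

The probability that some coset of the column space of $\Psi$ contains more than $M$ of the $P$ shifts is at most

$$P^{M+1}(B/N)^M=O(N^{-D}\log^{M+1}N).$$

Fix shifts for which this does not happen. By (2), entries of $\bar\xi$ from the same coset agree up to sign, and different cosets give independent $\mathcal N(0,\nu^2)$ variables. Hence $P\|\bar\xi\|^2\le M\nu^2Z$, where $Z$ is chi-square with at most $P$ degrees of freedom. Markov's inequality gives

$$\mathbb P(Z>4P)\le e^{-P}\,\mathbb Ee^{Z/4}\le e^{-P}2^{P/2}\le N^{-D}.$$

Outside these two exceptional events,

$$\|\bar\xi\|\le\tau.\tag{7}$$

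### B. Wrong Candidates Fit Badly

We claim that, except with probability at most $N^{-D}$,

$$\min_{z\in\mathbb R}\|\bar f-z\bar g_{k'}\|>2\tau\quad\text{for every $k'$ in the bin with }T\not\subseteq\{k'\}.\tag{8}$$

Fix such a $k'$ and choose $k_0\in T\setminus\{k'\}$. Let $R$ be a maximal subset of $T$ containing $k_0$ for which the vectors $k+k_0$, $k\in R\setminus\{k_0\}$, are linearly independent. Since $R$ lies in one bin, it is a path in any order. Since $T\subseteq\operatorname{span}R$, it pins all of $T$. By (iii), at most $M$ elements of $T\cup\{k'\}$ lie outside $R$.

By independence, a single vector $v$ satisfies $\langle k+k_0,v\rangle=1$ for all $k\in R\setminus\{k_0\}$. For each $k\in(T\cup\{k'\})\setminus R$, choose one more vector satisfying this equation for that $k$. Together these vectors span a space $V$ with $|V|\le2^{M+1}$.

For each $k\ne k_0$ in $T\cup\{k'\}$, the character $\chi_{k+k_0}$ is non-trivial on $V$, so it averages to zero on every coset of $V$. Put

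$$F_z=\sum_{k\in T}X_k\chi_k-z\chi_{k'}.$$

Then $F_z\chi_{k_0}$ averages to $X_{k_0}=\pm\rho$ on every coset. So every coset contains a point where $|F_z|\ge\rho$, and a uniform shift is such a point with probability at least $\theta=2^{-M-1}$.

Hoeffding's inequality [11] says that, among $P$ independent events of probability at least $\theta$, fewer than $\theta P/2$ occur with probability at most $e^{-\theta^2P/2}$. For our $P$ this is at most $N^{-D-1}$. Apply it to every admissible $k'$ and every $z$ in the grid $\rho\mathbb Z\cap[-K\rho,K\rho]$. There are at most $(2K+1)N/B\le N$ such pairs. So, except with probability at most $N^{-D}$, each pair has $|F_z(d_p)|\ge\rho$ for at least $\theta P/2$ values of $p$.

The entries of $\bar f-z\bar g_{k'}$ are the numbers $F_z(d_p)$. The minimizer in (8) is $z=\bar g_{k'}^T\bar f/P\in[-K\rho,K\rho]$, which is within $\rho/2$ of a grid point. By (4),

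$$\min_z\|\bar f-z\bar g_{k'}\|^2\ge\frac\theta2\Big(\frac\rho2\Big)^2=2^{-M-4}\rho^2>4\tau^2.$$

This proves the claim.

### C. The Test is Correct

Since $D=a+2$, both (7) and (8) hold with probability at least $1-N^{-a-1}$ for large $N$. By the triangle inequality, every candidate $k'$ with $T\not\subseteq\{k'\}$ then has residual greater than $\tau$.

- If $T=\emptyset$, then $\|\bar U\|\le\tau$ and nothing is returned.
- If $|T|\ge2$, every residual exceeds $\tau$ and nothing is returned.
- If $T=\{k\}$, then $\tau<\rho/2$ gives $\tau<\|\bar U\|<2\rho$, so Step 1 does not reject. The least-squares residual of $k$ is at most $\|\bar\xi\|\le\tau$, and all other residuals exceed $\tau$. Finally, $|\widehat X_k-X_k|\le\|\bar\xi\|<\rho$ by Cauchy–Schwarz, so the test returns $(k,X_k)$. □

## Appendix E: Recovery without Peeling

This appendix is not used above. It adds noise to the thresholding argument of [5], to show what suffices when the algorithm is not prescribed.

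Draw $J$ independent uniform positions $m_i$. With one fast WHT, compute

$$Y_k=\frac{\sqrt N}J\sum_i y_{m_i}\chi_k(m_i)$$

for all $k$, and round each $Y_k$ to the nearest of $0,\pm\rho$. The error $Y_k-X_k$ is the sum of two terms.

The first is the average of the independent centered variables $\sum_{k'\ne k}X_{k'}\chi_{k+k'}(m_i)$. They are bounded by $u=K\rho$ and have variance at most $v=K\rho^2$. Bernstein's inequality [5, Theorem 3.1] bounds the probability that their average has magnitude at least $t$ by $2\exp(-Jt^2/(2v+2ut/3))$. For $t=\rho/4$, this is at most $2e^{-J/(35K)}$.

The second is a centered Gaussian, given the positions. Except with probability at most $J(J/N)^M$, no position is drawn more than $M$ times. The variance is then at most $MN\sigma^2/J$, so this term has magnitude at least $\rho/4$ with probability at most $2e^{-sJ/(32MK)}$.

Take $J$ to be a large constant multiple of $K\log N$. A union bound over $k$ gives exact recovery with probability $1-O(N^{-a})$, for every support.
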